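# Network Information Theoretic Security with Few Memory Reads per Key Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and El Gamal studied networks of $n$ nodes, up to $t$ of them hacked, in which pairwise one-time pads are derived from pre-distributed secret bits. Their scheme forms each key bit as the XOR of $O(\log l)$ of the $l$ bits stored at a node. We ask how few reads suffice when keys are derived without interaction and $l$ may be arbitrarily large. Suppose that each key bit depends on at most $d\ge2$ fixed memory positions. We show that, for fixed $d$, the channel capacity is $(c_d+o(1))/t$ as $t\to\infty$ with $t=o(n)$, where $c_d$ is the threshold of random $d$-XORSAT. The converse allows any joint distribution of the stored bits and nonlinear key functions. Since $c_2=1/2$, two reads from coded storage already beat the capacity $(1/e+o(1))/t$ of the original, uncoded model. For uncoded storage and all $1\le t\le n-2$, we show that $\Theta(\min\{t,\log\log(4n/t)\})$ reads are necessary and sufficient to reach any fixed fraction $\rho\in(0,1)$ of the uncoded capacity.

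## I. Introduction

The one-time pad [1] consumes one key bit per message bit, so the work of deriving a key bit is repeated for every bit sent. This matters in the network model of Zhou and El Gamal [2]. There, each of $n$ nodes stores $l$ secret bits, and an eavesdropper observes all transmissions and the memories of up to $t$ unknown nodes. The rate of a channel is its key length divided by $l$.

The storage in [2] is *uncoded*: each node holds a subset of a pool of independent bits. The resulting channel capacity is about $1/(et)$ for $1\ll t\ll n$. It is attained by letting each key bit be the XOR of $d=O(\log l)$ shared bits, and $d=128$ is suggested for practice. With *coded* storage, Blom's scheme [3] has rate $1/(t+1)$, which is optimal [4]. However, it reads $t+1$ stored field elements for each element of the key.

For a small example, take $n=4$, $t=1$ and independent bits $x,y,z$. Give the four nodes
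$$(x,y),\qquad (x,z),\qquad (y,z),\qquad (x+y,\ x+z).$$
Channels $12,13,23,14,24,34$ use the keys $x,\ y,\ z,\ x+y,\ x+z,\ y+z$. No single node learns anything about the key of two other nodes. This scheme of Blom's type has rate $1/2$ with two reads, whereas the uncoded capacity is $1/3$.

The example raises three questions. (i) What rate is possible with a constant number of reads when $t$ is large? (ii) How many reads does the full coded capacity require? (iii) How far can $O(\log l)$ be reduced if the storage remains uncoded? We answer the first asymptotically for $t=o(n)$, including the leading constant. We answer the second exactly for $n>t^2+t+1$, and the third up to a constant factor for any fixed fraction of capacity.

Several earlier works are close to ours. Khabbazian et al. [5] reduce the computation in Blom's scheme at a small cost in resilience or memory. Siegel [6] studied the tradeoff between reads and table size for highly independent hashing, and sparse matrices of full rank are used for retrieval in [7]. The XORSAT threshold was determined in [8]–[10], and our first construction relies on it. The related analyses in [11], [12] treat hypergraphs that are locally tree-like. Our converse must instead handle read patterns chosen by the designer, with arbitrary dependence among the bits of a key. It combines Harris's inequality [13] with a comparison argument of the kind used for Hamilton–Jacobi equations in spin glass theory [14].

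Section II defines the model and Section III states the results. Section IV describes the schemes, Section V discusses their scope, and Section VI contains the proofs.

## II. Definitions

Node $i\in[n]=\{1,\dots,n\}$ stores a sequence $\mathbf u_i$ of $l$ words of $w$ bits each. The main case is $w=1$. The joint distribution of the sequences is arbitrary. Each channel $\{i,j\}$ has a key $\mathbf s_{ij}$ of $m$ words, which is a function of $\mathbf u_i$ and also a function of $\mathbf u_j$. These functions are public, and they depend neither on the hacked set nor on which other channels are active. The *rate* is $m/l$.

A scheme is *$d$-local* if, at each terminal, every key word is a function of at most $d$ stored words at fixed positions. It is *adaptively $d$-local* if each of the $d$ positions may depend on the words already read for that key word.

We allow any group of up to $g\ge2$ nodes to use all its channels at once, where $t+g\le n$. Write $\mathbf s_G$ for the keys within a group $G$, and $\mathbf u_T$ for the memories of a set $T$. A scheme has *leakage at most $\epsilon$* if
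$$H(\mathbf s_G\mid \mathbf u_T)\ \ge\ \Big(\tbinom{|G|}{2}m-\epsilon l\Big)w \tag{1}$$
for all disjoint $G,T$ with $|G|\le g$ and $|T|\le t$. When $\epsilon=0$, the one-time pad gives perfect secrecy.

The *$d$-local capacity* $C_d(n,t,g)$ is the supremum of all $R$ such that, for every $\epsilon>0$, some $d$-local scheme has rate at least $R$ and leakage at most $\epsilon$. We write $C_d(n,t)$ for $g=2$, which corresponds to the channel capacity of [2].

A scheme is *uncoded* if $w=1$ and each $\mathbf u_i$ is a fixed subsequence of one sequence of independent uniform bits. Let $C_d^{\rm unc}(n,t)$ be the $d$-local capacity of uncoded schemes with $g=2$. Without a locality constraint, the uncoded capacity is [2, Theorem 1]
$$C^{\rm unc}=\max_{a}\frac{\binom{n-t-2}{a-2}}{\binom{n-1}{a-1}},\qquad\text{attained at } a_0=\Big\lceil\frac n{t+1}\Big\rceil. \tag{2}$$
The converse in [2] needs certain higher-order mutual informations to be nonnegative. This holds for uncoded storage but can fail for coded storage, which explains the example above.

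Our converses assume no symmetry. Our constructions can be symmetrized by concatenating independent copies over all relabelings of the nodes, with no change in rate or locality.

## III. Summary of Main Results

For $0<q<1$ and $\eta\ge0$, let
$$\phi(q)=q+(1-q)\ln(1-q),\qquad c_d(\eta)=\inf_{0<q<1,\ q^d>\eta}\ \frac{\phi(q)}{q^d-\eta},$$
where an empty infimum is $+\infty$. Put $c_d=c_d(0)$. Then $c_d(\eta)\to c_d$ as $\eta\to0$. The number $c_d$ is the threshold of random $d$-XORSAT (see Section VI-B).

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $c_d$ | 0.5 | 0.9179 | 0.9768 | 0.9924 | 0.9974 |

**Theorem 1.** *Let $d\ge2$, $k=t+g-1$ and $\eta=\frac1{2\sqrt k}+\frac{k}{2(n-1)}$. Then*
$$\frac{c_d}{k+1}\ \le\ C_d(n,t,g)\ \le\ \frac{c_d(\eta)}{k}.$$
*In particular, if $d$ is fixed, $t+g\to\infty$ and $t+g=o(n)$, then*
$$C_d(n,t,g)=\frac{c_d+o(1)}{t+g}.$$
*The lower bound is approached with perfect secrecy by schemes that only XOR stored bits.*

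For example, take $t=10$, $g=2$ and $n\to\infty$. The capacity (2) tends to about $0.035$. Two reads achieve more than $0.041$, and three reads more than $0.076$. No number of reads can exceed $1/11\approx0.091$.

Adaptive reads do not change the constant when words are long.

**Theorem 2.** *With the notation of Theorem 1, the capacity of adaptively $d$-local schemes with word size $w$ lies between $c_d/(k+1)$ and $c_d(\eta+1/w)/k$.*

The next result identifies when locality costs nothing.

**Theorem 3.** *Let $1\le t\le n-2$. Then $C_d(n,t)\le1/(t+1)$, with equality if $d\ge t+1$. If $n>t^2+t+1$, equality holds only if $d\ge t+1$.*

Uncoded storage behaves differently. For fixed $d\le t$, its rate vanishes polynomially as the network grows.

**Theorem 4.** *Let $1\le t\le n-2$ and $\Lambda=\log_2\log_2(4n/t)$.*

*(a) If $1\le d\le t$, then*
$$C_d^{\rm unc}(n,t)\ \le\ \frac{6d(d+1)}{t}\Big(\frac{t}{n-1}\Big)^{2^{-d}}.$$

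*(b) For each $\rho\in(0,1)$ there is a constant $K$, depending only on $\rho$, such that $C_d^{\rm unc}(n,t)\ge\rho\, C^{\rm unc}$ whenever*
$$d\ \ge\ \min\{\,2\Lambda+K,\ \ t+K\log_2(t+1)\,\}.$$
*The schemes use only XORs and have perfect secrecy.*

*Consequently, the least $d$ with $C_d^{\rm unc}(n,t)\ge\rho\,C^{\rm unc}$ is $\Theta(\min\{t,\Lambda\})$, with constants depending only on $\rho$.*

## IV. Network Schemes

### A. Sparse Blom Scheme

Choose public binary $h\times N$ matrices $V_1,\dots,V_n$ with $d$ ones in each row. Let $A$ be a secret, uniformly random, symmetric binary $N\times N$ matrix. Set
$$\mathbf u_i=V_iA,\qquad \mathbf s_{ij}=V_iAV_j^{\mathsf T}\quad(i<j).$$
Node $i$ computes $\mathbf u_iV_j^{\mathsf T}$, and node $j$ computes $V_i\mathbf u_j^{\mathsf T}$. At either terminal, each key bit is the XOR of $d$ stored bits. The rate is $h^2/(hN)=h/N$.

Blom gives each node a single dense row. Here each node has a large block of sparse rows. The few rows that create a dependence can then be discarded at negligible cost, so $d$ need not grow with $n$ or $t$.

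### B. Cyclic-Shift Scheme

Let $p>n$ be an odd prime, and let $\mathcal I$ be the ideal of even-weight elements of $\mathbb F_2[z]/(z^p-1)$. Choose a uniformly random symmetric polynomial $f(x,y)$ with coefficients in $\mathcal I$ and degree at most $t$ in each variable. Node $i$ stores the $t+1$ coefficients of $f(z^i,y)$. The key $\mathbf s_{ij}$ consists of the first $p-1$ bits of $f(z^i,z^j)$.

Multiplication by a power of $z$ is a cyclic shift, so the scheme is $(t+1)$-local. Its rate is $(p-1)/((t+1)p)$. This use of cyclic shifts comes from array codes [15] and regenerating codes [16].

### C. Layered Combinational Scheme

The combinational scheme of [2] with parameter $a$ gives every set of $a$ nodes its own *class* of bits, all classes having equal size. If it occupies $\lambda l$ bits per node, each channel shares $\lambda l(a-1)/(n-1)$ bits. Any $t$ other nodes know at most a fraction $t(a-2)/(n-2)$ of these.

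We use several independent layers of this kind. Each key bit is the XOR of shared bits sampled from all the layers. The sampling is public, and independent across layers and across key bits.

Fix a small $\alpha>0$. Layer $0$ has parameter $a_0$ and occupies $(1-\alpha)l$ bits. Each key bit takes $d_0$ uniform samples from it, with replacement. The remaining memory is used in one of two ways.

*Variant 1.* For $s\ge1$, put
$$y_s=2^{-2^s},\qquad a_s=2+\lfloor y_s(n-2)/t\rfloor.$$
Let $L$ be the first index $s\geq1$ with $a_s=2$, so that $L\le\lceil\Lambda\rceil$. For $1\le s\le L$, layer $s$ has parameter $a_s$ and occupies $\alpha2^{-s}l$ bits. Each key bit takes two independent uniform samples from each of these layers. Successive layers are smaller but less exposed, in the spirit of multilevel hashing [17].

*Variant 2.* There is one further layer, with parameter $a'=2+\lfloor(n-2)/(t+2)\rfloor$, occupying $\alpha l$ bits. For each key bit of channel $\{i,j\}$, choose uniformly a sequence of $t+2$ pairwise disjoint $(a'-2)$-subsets of the other nodes. These sets are all empty if $a'=2$. For each set $H$ in the sequence, independently sample one uniform bit from the class of $H\cup\{i,j\}$.

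## V. Discussions

### A. Network Rate

Independent pairwise keys are $1$-local and attain the network capacity $n/2$ [2]. As in the hybrid schemes of [2], a fraction $\lambda$ of the memory can be given to them. Combined with Theorem 1, this gives a $d$-local scheme with maximum network rate at least $\lambda n/2$ and maximum channel rate at least $(1-\lambda)c_d/(t+2)$.

### B. Role of the Assumptions

The asymptotic formula in Theorem 1 needs a restriction on $t/n$. Pairwise keys have rate $1/(n-1)$, which exceeds $c_d/t$ when $t>c_dn$. Also, as in [2], the storage length tends to infinity for each fixed network. We have not optimized how large $l$ must be.

### C. Further Questions

1. What is $C_d(n,t)$ for a fixed $t\ge d$, or when $t$ is proportional to $n$?
2. Can adaptive reads of single bits beat the constant $c_d$? Theorem 2 is informative only for longer words.
3. For $t\gg\Lambda\gg1$, Theorem 4 places the number of uncoded reads between $(1-o(1))\Lambda$ and $(2+o(1))\Lambda$. What is the constant?

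## VI. Proofs of Main Results

### A. Proof of the Upper Bounds in Theorems 1 and 2

Let $E$ be a finite multiset of subsets of $[l]$, called edges. Write $E(S)$ for the number of edges contained in $S$. Define the *deficiency*
$$\delta(E)=\max_{S\subseteq[l]}\big(E(S)-|S|\big).$$
Adding one edge raises $\delta$ by $0$ or $1$.

**Lemma 5.** *Let $B_1,\dots,B_r$ be arbitrary multisets, each of $m$ edges of size at most $d$. Let $E$ contain $Z_j$ copies of $B_j$, where the $Z_j$ are independent Poisson variables whose means $\mu_j$ sum to $k$. Then, for every $q\in(0,1)$,*
$$\mathbb E\,\delta(E)\ \ge\ kmq^d-l\phi(q).$$

The lemma is proved in Section VI-E. We apply it to the read pattern of node $n$ in a scheme with leakage at most $\epsilon$.

*Step 1: any $k$ keys of node $n$ are nearly uniform.* Let $J\subseteq[n-1]$ with $|J|\le k$, and write $\mathbf s_{nJ}=(\mathbf s_{nj})_{j\in J}$. Let $T$ consist of the first $\min\{t,|J|\}$ elements $j_1,j_2,\dots$ of $J$. Since $\mathbf s_{nj}$ is a function of $\mathbf u_j$, (1) gives, for each $j_b\in T$,
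$$H(\mathbf s_{nj_b}\mid \mathbf s_{nj_1},\dots,\mathbf s_{nj_{b-1}})\ge H(\mathbf s_{nj_b}\mid \mathbf u_{j_1},\dots,\mathbf u_{j_{b-1}})\ge(m-\epsilon l)w.$$
The group $G=\{n\}\cup(J\setminus T)$ has at most $g$ nodes. Applying (1) to it and subtracting the lengths of the keys not involving $n$, we get
$$H(\mathbf s_{n,J\setminus T}\mid\mathbf s_{nT})\ge H(\mathbf s_{n,J\setminus T}\mid\mathbf u_T)\ge(|J\setminus T|m-\epsilon l)w.$$
As $t+1\le k$, the chain rule yields
$$H(\mathbf s_{nJ})\ge(|J|m-k\epsilon l)w. \tag{3}$$

*Step 2: their read sets have small deficiency.* Let $B_j$ be the multiset of the $m$ sets of positions that node $n$ reads for the words of $\mathbf s_{nj}$. Let $B_J$ be the multiset union over $j\in J$, and let $S$ attain $\delta(B_J)$.

Suppose first that the positions are fixed. Then $\mathbf s_{nJ}$ is determined by the stored words in $S$ and the $|J|m-B_J(S)$ key words whose read sets are not contained in $S$. Thus $H(\mathbf s_{nJ})\le(|J|m-\delta(B_J))w$, and (3) gives
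$$\delta(B_J)\le k\epsilon l. \tag{4}$$

If reads are adaptive, $B_J$ and $S$ depend on $\mathbf u_n$. Let $Y$ be the set of key words whose reads lie in $S$. Describe $\mathbf s_{nJ}$ by listing:

- the indicator of $Y$, using $|J|m$ bits;
- the distinct stored words read while evaluating $Y$, in order of first access;
- the key words outside $Y$.

A decoder can simulate the reads and knows when the description ends, so the code is prefix-free. Its length is at most $|J|m+(|J|m-\delta(B_J))w$, and its expected length is at least $H(\mathbf s_{nJ})$. By (3),
$$\mathbb E\,\delta(B_J)\le k\epsilon l+km/w. \tag{5}$$

*Step 3: sample the channels.* Independently of the memories, draw $Z\sim\mathrm{Poisson}(k)$ indices uniformly from $[n-1]$, with replacement. Let $E$ be the multiset union of the corresponding blocks. The multiplicities of the blocks are independent Poisson variables, so Lemma 5 applies for each value of $\mathbf u_n$.

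Discard repeated indices, and then discard further indices until at most $k$ remain. The expected number of discarded blocks is at most
$$\frac{\mathbb E\binom Z2}{n-1}+\mathbb E(Z-k)^+\ \le\ \frac{k^2}{2(n-1)}+\frac{\sqrt k}{2}=\eta k.$$
Here we used $\mathbb E(Z-k)^+=\frac12\mathbb E|Z-k|$. Each discarded block lowers the deficiency by at most $m$. Lemma 5 and (4) therefore give
$$kmq^d-l\phi(q)\ \le\ \eta km+k\epsilon l.$$
For $q^d>\eta$ this says
$$\frac ml\le\frac{\phi(q)+k\epsilon}{k(q^d-\eta)}.$$
Letting $\epsilon\to0$ and optimizing over $q$ proves the upper bound of Theorem 1. Using (5) in place of (4) replaces $\eta$ by $\eta+1/w$, which proves that of Theorem 2. ∎

### B. Proof of the Lower Bounds in Theorems 1 and 2

Call the number of rows of a matrix minus its rank its *corank*. We need the following fact.

> If $0<c<c_d$, then $(c+o(1))N$ independent uniform vectors of weight $d$ in $\mathbb F_2^N$ have corank $o(N)$ with probability tending to one.

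For $d=2$, the expansion $\phi(q)=\sum_{j\ge2}q^j/(j(j-1))$ gives $c_2=1/2$. The vectors are the edges of a random multigraph, and the corank is at most its number of cycles. With $M$ edges, the expected number of cycles is at most $\sum_{j\ge2}(2M/(N-1))^j=O(1)$.

For $d\ge3$, we use the XORSAT threshold theorem [8], [9], [10, Theorem 16]. Let $\xi>0$ solve $\xi(e^\xi-1)/(e^\xi-1-\xi)=d$. The theorem states that the linear system with these rows and a uniform right-hand side is solvable with probability tending to one if
$$c<\frac{\xi}{d(1-e^{-\xi})^{d-1}}. \tag{6}$$
A system with dependent rows is solvable with probability at most $1/2$. Hence (6) implies corank zero with probability tending to one.

The right side of (6) equals $c_d$. Indeed, the derivative of $\phi(q)/q^d$ has the sign of $q\phi'(q)/\phi(q)-d$. At $q=1-e^{-x}$ we have $\phi'(q)=x$ and $q\phi'(q)/\phi(q)=x(e^x-1)/(e^x-1-x)$, which increases from $2$ to $\infty$ [10, Claim 6]. So the minimum occurs at $x=\xi$, where $\phi(q)=q\xi/d$.

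Now fix $c<c_d$ and give each $V_i$ in Section IV-A a total of $\lfloor cN/(k+1)\rfloor$ independent random rows of weight $d$. The number of sets of $k+1$ nodes does not depend on $N$. Hence there is a choice for which the stacked matrix of every such set has corank $o(N)$. For each set, mark the rows outside one row basis. Delete all marked rows and trim the matrices to equal height. Then $h=cN/(k+1)-o(N)$, and the rows belonging to any $k+1=t+g$ nodes are linearly independent.

Given $G$ and $T$, extend the rows of the $V_i$, $i\in G\cup T$, to an invertible $N\times N$ matrix $Q$. The matrix $A'=QAQ^{\mathsf T}$ is again uniform among symmetric matrices. Knowing $\mathbf u_T$ is equivalent to knowing the rows of $A'$ that belong to $T$. The keys within $G$ are disjoint blocks above the diagonal of $A'$, and they avoid the rows and columns of $T$. They are therefore jointly uniform given $\mathbf u_T$.

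Letting $N\to\infty$ and then $c\to c_d$ proves the lower bound of Theorem 1. Packing $w$ independent copies into words gives that of Theorem 2. ∎

### C. Proof of Theorem 3

Consider the scheme of Section IV-B. For distinct $i,v\in[n]$, multiplication by $z^i-z^v$ is a bijection of $\mathcal I$. Indeed, an element of its kernel is invariant under a nontrivial cyclic shift, so its $p$ bits are equal. Having even weight, it is zero.

Let $i,j\notin T$ with $|T|\le t$, and put $P(x)=\prod_{v\in T}(x-z^v)$. For $\zeta\in\mathcal I$, adding $\zeta P(x)P(y)$ to $f$ preserves both the distribution of $f$ and the value of $\mathbf u_T$. It shifts $f(z^i,z^j)$ by $\zeta P(z^i)P(z^j)$, which ranges over all of $\mathcal I$. Thus $f(z^i,z^j)$ is uniform on $\mathcal I$ given $\mathbf u_T$, and its first $p-1$ bits are uniform. Letting $p\to\infty$ gives rate $1/(t+1)$.

For the converse, put $k=t+1$. By (4), any $k$ keys of node $n$ together read at least $km-k\epsilon l$ distinct positions. Hence $m/l\le1/k+\epsilon$, which recovers the bound of [4].

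We finish with a count like that for low-density MDS codes [18]. If $C_d(n,t)=1/k$, we may take $m/l\ge1/k-\epsilon$. Then any $k$ keys of node $n$ together miss at most $2k\epsilon l$ positions. So all but $2k\epsilon l\binom{n-1}{k}$ positions are read for at least $n-k$ of its $n-1$ keys. There are at most $(n-1)dm$ reads in total. Letting $\epsilon\to0$ gives
$$d\ \ge\ \frac{k(n-k)}{n-1}=t+1-\frac{t(t+1)}{n-1}.$$
This exceeds $t$ when $n>t^2+t+1$. ∎

### D. Proof of Theorem 4

*Part (a).* Let $a_x$ be the number of nodes holding the source bit $x$, and let $\mathbf u_{ij}$ be the set of bits shared by $i$ and $j$. Then
$$\sum_{\{i,j\}}\ \sum_{x\in\mathbf u_{ij}}\frac1{a_x-1}=\sum_{x:\,a_x\ge2}\frac{a_x}2\le\frac{nl}2.$$
So we can fix a channel with
$$\sum_{x\in\mathbf u_{ij}}\frac1{a_x-1}\le\frac l{n-1}. \tag{7}$$
The two terminals compute the same function of the source bits. Hence each key bit of this channel depends on at most $d$ source bits, all in $\mathbf u_{ij}$. Call them its inputs.

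Put
$$b=\lfloor t/d\rfloor,\qquad \theta=\Big(\frac b{n-1}\Big)^{2^{-d}},\qquad \theta_s=\theta^{2^{s-1}}\quad(1\le s\le d+1).$$
We show that $C_d^{\rm unc}\le3(d+1)\theta/b$. This suffices because $t/(2d)\le b\le t$. If $\theta>1/2$, the bound follows from Theorem 3, so assume $\theta\le1/2$.

A *batch* consists of $b$ independent uniform draws from the other $n-2$ nodes. It contains a holder of $x\in\mathbf u_{ij}$ with probability
$$\pi_x=1-\Big(1-\frac{a_x-2}{n-2}\Big)^b.$$
Let $X_s=\{x\in\mathbf u_{ij}:\pi_x<\theta_s\}$. For $x\in X_s$ we have $b(a_x-2)/(n-2)\le-\ln(1-\pi_x)\le2\theta_s$. Since $\theta_s\ge b/(n-1)$, it follows that $a_x-1\le3\theta_s(n-1)/b$. By (7),
$$|X_s|\le3\theta_sl/b.$$

Order the inputs of each key bit by decreasing $\pi_x$. Its *type* is the first $s$ such that its $s$th input lies in $X_s$ or does not exist. All later inputs then lie in $X_s$ too. Let $m_s$ be the number of key bits of type $s$, so that $m=m_1+\dots+m_{d+1}$.

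Let $T$ be the union of $d$ independent batches, so $|T|\le t$. Consider a key bit of type $s$. With probability at least $\theta_1\cdots\theta_{s-1}=\theta_s/\theta$, the $r$th batch contains a holder of its $r$th input for every $r<s$. In that case the key bit is a function of $\mathbf u_T$ and the bits in $X_s$.

By (1), any $M$ key bits have entropy at least $M-\epsilon l$ given $\mathbf u_T$. So, for every $T$, at most $|X_s|+\epsilon l$ key bits are functions of $\mathbf u_T$ and $X_s$. Averaging over $T$ gives
$$m_s\,\theta_s/\theta\ \le\ 3\theta_sl/b+\epsilon l.$$
Multiplying by $\theta/\theta_s$, summing over $s$ and letting $\epsilon\to0$ proves (a).

*Part (b).* We first record that
$$\frac1{e(t+1)}\ \le\ C^{\rm unc}\ \le\ \frac{a_0-1}{n-1}\ \le\ \frac1{t+1}. \tag{8}$$
For the first inequality, weight the numerators and denominators in (2) by $p^a(1-p)^{n-a}$ and sum over $a\ge1$. The sums are $p^2(1-p)^t$ and $p$, so $C^{\rm unc}\ge p(1-p)^t$. Now take $p=1/(t+1)$. The second inequality compares the unhacked shared bits with all shared bits, and the third follows from the value of $a_0$.

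Use the scheme of Section IV-C, with rational $\alpha\in(0,1)$ satisfying $(1-\alpha)^2\ge\rho$. Let $l\to\infty$ through values for which all class sizes are integers. Fix a channel and a set $T$ of $t$ other nodes; secrecy against smaller sets follows.

Layer $0$ has $N_0=(1-\alpha)lC^{\rm unc}$ unhacked shared bits. By (8), they form a fraction $\gamma\ge1/e$ of its shared bits. Generate $m=\lfloor(1-\alpha)N_0\rfloor$ key bits, and note that $m\le l/(t+1)$.

After the hacked coordinates are deleted, the key bits correspond to $m$ independent, identically distributed binary row vectors. Let $\Delta$ be their corank. We bound it by counting zero-sum sets of rows, as in [19]. For one row $\mathbf r$, let $\chi(\mathbf z)=\mathbb E(-1)^{\langle\mathbf z,\mathbf r\rangle}$. For uniform $\mathbf z$, Fourier inversion gives
$$\mathbb E\,2^{\Delta}=\sum_{Y\subseteq[m]}\mathbb E_{\mathbf z}\,\chi(\mathbf z)^{|Y|}=\mathbb E_{\mathbf z}(1+\chi(\mathbf z))^m.$$

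We will split the unhacked coordinates into parts $P$, whose number does not depend on $l$. Let $N_P$ be the size of $P$, and $\sigma_P$ the average of $(-1)^{z_v}$ over $v\in P$. Each of the $N_P+1$ values $\sigma$ of this average has probability at most $e^{-N_P\Gamma(\sigma)}$, where
$$\Gamma(\sigma)=\tfrac{1+\sigma}2\ln(1+\sigma)+\tfrac{1-\sigma}2\ln(1-\sigma)\ \ge\ \sigma^2/2.$$
It is enough to prove that, for every $\mathbf z$,
$$m\ln(1+|\chi(\mathbf z)|)\ \le\ \sum_PN_P\Gamma(\sigma_P). \tag{9}$$
Indeed, (9) gives $\mathbb E2^\Delta\le\prod_P(N_P+1)$, so $\mathbb E\Delta=O(\log l)$. Summing over the finitely many channels and sets $T$, some choice of the samples has total corank $O(\log l)$. For each channel and each $T$, delete the key bits outside one row basis, and then trim the keys to equal length. The remaining keys are perfectly secret, and their rate tends to $(1-\alpha)^2C^{\rm unc}$.

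To prove (9), note that $\chi$ is a product of one factor per layer, each of absolute value at most one. Layer $0$ is a single part, and its factor is $\chi_0=(1-\gamma+\gamma\sigma_0)^{d_0}$. Define $\kappa\in(0,1)$ by $\Gamma(\kappa)=(1-\alpha)\ln2$. If $|\sigma_0|\ge\kappa$, then $N_0\Gamma(\sigma_0)\ge m\ln2$, and (9) holds. We may therefore assume that
$$|\chi_0|\le\beta:=\big(1-(1-\kappa)/e\big)^{d_0}.$$

*Variant 1.* Each layer is one part. Let $f_s\le y_s$ be the hacked fraction of the shared bits in layer $s$. Then $f_L=0$ and $\chi_s=(f_s+(1-f_s)\sigma_s)^2$. Since $a_s-1\ge y_s(n-2)/t$ and $f_s\le1/4$,
$$N_s\ge\frac34\cdot\alpha2^{-s}l\cdot\frac{y_s}{2t}\ \ge\ \frac{\alpha2^{-s}y_sl}{3t}.$$
Let $s\ge1$ be the first index with $|\sigma_s|\ge f_s$. It exists because $f_L=0$. Then $\chi_s\le4\sigma_s^2$, and
$$\prod_{1\le r<s}\chi_r\le\prod_{1\le r<s}4y_r^2=4^{s+1}y_s^2\le16\cdot2^{-s}y_s.$$
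The last step uses $3s-2^s\le2$ for integers $s\ge1$. If $\beta\le\alpha/384$, we obtain
$$m|\chi|\ \le\ \frac lt\cdot64\beta\,2^{-s}y_s\sigma_s^2\ \le\ \frac{N_s\sigma_s^2}2.$$
This proves (9) with $d_0$ depending only on $\rho$. The locality is $d_0+2L\le2\Lambda+d_0+2$.

*Variant 2.* Each unhacked class $H$ of the extra layer is one part. The channel shares $N'\ge\alpha l/(t+2)$ bits of this layer. At least two of the $t+2$ disjoint sets chosen for a key bit avoid $T$. Conditional on these sets, the factor of the layer is the product of $\sigma_H$ over the chosen sets that avoid $T$. Its absolute value is at most half the sum of their $\sigma_H^2$.

Each chosen set equals a given $H$ with probability $N_H/N'$. Hence, if $\beta\le\alpha/(2(t+2))$,
$$m|\chi|\ \le\ \frac{m\beta(t+2)}{N'}\sum_H\frac{N_H\sigma_H^2}{2}\ \le\ \sum_H\frac{N_H\sigma_H^2}2.$$
This proves (9) with $d_0=O_\rho(\log(t+2))$ and locality $t+2+d_0$. Part (b) follows.

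*The consequence.* Since $t,\Lambda\ge1$, part (b) gives the upper bound $O_\rho(\min\{t,\Lambda\})$. Conversely, suppose $C_d^{\rm unc}\ge\rho C^{\rm unc}$. Either $d>t$, or (a) and (8) give
$$\log_2\frac{n-1}t\ \le\ 2^d\log_2\frac{12e\,d(d+1)}{\rho}.$$
In the latter case $\Lambda\le d+O_\rho(\log(d+1))$. Either way, $d=\Omega_\rho(\min\{t,\Lambda\})$. ∎

### E. Proof of Lemma 5

The function $F_E(S)=E(S)-|S|$ is supermodular, because each indicator $\mathbf 1[e\subseteq S]$ is. So the union of its maximizers is again a maximizer. Call this union $S^*(E)$. It has three properties.

(i) *Adding edges can only enlarge $S^*$.* Let $E\subseteq E'$, $S=S^*(E)$ and $S'=S^*(E')$. Then
$$F_{E'}(S\cup S')-F_{E'}(S')\ \ge\ F_E(S\cup S')-F_E(S')\ \ge\ F_E(S)-F_E(S\cap S')\ \ge\ 0.$$
Hence $S\cup S'$ maximizes $F_{E'}$, and $S\subseteq S'$.

(ii) *Adding the edge $\{v\}$ raises $\delta$ exactly when $v\in S^*$.* This holds because $F_E$ takes integer values.

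(iii) *Adding a block $B$ raises $\delta$ by at least $B(S^*)$.* To see this, evaluate the new function at $S^*$.

For $\tau\in[0,1]$ and $\boldsymbol\lambda\in[0,\infty)^l$, form a random multiset with $\mathrm{Poisson}(\tau\mu_j)$ copies of each $B_j$ and $\mathrm{Poisson}(\lambda_v)$ copies of each singleton $\{v\}$, all independent. Let $D(\tau,\boldsymbol\lambda)$ be its expected deficiency, and let $x_v=\Pr[v\in S^*]$. We must bound $D(1,\mathbf 0)$ from below.

The deficiency is at most the number of edges, so $D$ can be differentiated term by term. For $Z\sim\mathrm{Poisson}(\mu)$, the derivative of $\mathbb Ef(Z)$ in $\mu$ is $\mathbb E[f(Z+1)-f(Z)]$. By (ii) and (iii),
$$\frac{\partial D}{\partial\lambda_v}=x_v,\qquad \frac{\partial D}{\partial\tau}\ \ge\ \sum_j\mu_j\sum_{e\in B_j}\Pr[e\subseteq S^*].$$

Harris's inequality [13] states that increasing events of independent random variables are positively correlated. By (i), the events $\{v\in S^*\}$ are increasing in the Poisson variables. Therefore
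$$\frac{\partial D}{\partial\tau}\ \ge\ \sum_j\mu_j\sum_{e\in B_j}\ \prod_{v\in e}x_v. \tag{10}$$

At $\tau=0$ there are only singletons, and a position with $Z$ of them contributes $(Z-1)^+$ to the deficiency. Thus
$$D(\tau,\boldsymbol\lambda)\ \ge\ D(0,\boldsymbol\lambda)=\sum_v\big(\lambda_v-1+e^{-\lambda_v}\big). \tag{11}$$

Fix $\nu<kmq^d$, and consider
$$\Phi(\tau,\boldsymbol\lambda)=D(\tau,\boldsymbol\lambda)-q\sum_v\lambda_v-\nu\tau.$$
Since $q<1$, (11) shows that $\Phi\to\infty$ uniformly in $\tau$ as $\sum_v\lambda_v\to\infty$. Hence $\Phi$ attains its minimum.

Every $\lambda_v$ can be increased within the domain, so at a minimizer $x_v\ge q$ for all $v$. By (10), $\partial\Phi/\partial\tau\ge kmq^d-\nu>0$ there. The minimizer must therefore have $\tau=0$. It follows that
$$D(1,\mathbf 0)-\nu=\Phi(1,\mathbf 0)\ \ge\ l\min_{\lambda\ge0}\big((1-q)\lambda-1+e^{-\lambda}\big)=-l\phi(q).$$
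Letting $\nu$ increase to $kmq^d$ proves the lemma. ∎

## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] H. Zhou and A. El Gamal, "Network information theoretic security," arXiv:2001.05169, 2020.

[3] R. Blom, "An optimal class of symmetric key generation systems," *EUROCRYPT*, 1984.

[4] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung, "Perfectly-secure key distribution for dynamic conferences," *CRYPTO*, 1992.

[5] M. Khabbazian, I. F. Blake, V. K. Bhargava, and H. Jabbari, "On improving key pre-distribution schemes for sensor networks," Univ. of British Columbia, Tech. Rep. TR-2009-18, 2009.

[6] A. Siegel, "On universal classes of extremely random constant-time hash functions," *SIAM J. Comput.*, 2004.

[7] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," *ICALP*, 2008.

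[8] O. Dubois and J. Mandler, "The 3-XORSAT threshold," *FOCS*, 2002.

[9] M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh, and M. Rink, "Tight thresholds for cuckoo hashing via XORSAT," *ICALP*, 2010, arXiv:0912.0287.

[10] B. Pittel and G. B. Sorkin, "The satisfiability threshold for $k$-XORSAT," *Combin. Probab. Comput.*, 2016. Numbering follows arXiv:1212.1905.

[11] M. Lelarge, "A new approach to the orientation of random hypergraphs," *SODA*, 2012, arXiv:1201.5335.

[12] S. Walzer, "Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures," *SODA*, 2021, arXiv:2001.10500.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[14] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, 2021.

[15] M. Blaum and R. M. Roth, "New array codes for multiple phased burst correction," *IEEE Trans. Inf. Theory*, 1993.

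[16] H. Hou, K. W. Shum, M. Chen, and H. Li, "BASIC codes: Low-complexity regenerating codes for distributed storage systems," *IEEE Trans. Inf. Theory*, 2016.

[17] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," *SODA*, 1990.

[18] M. Blaum and R. M. Roth, "On lowest density MDS codes," *IEEE Trans. Inf. Theory*, 1999.

[19] N. J. Calkin, "Dependent sets of constant weight binary vectors," *Combin. Probab. Comput.*, 1997.
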